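# On Exact Fitting with ℓ₁ Data Terms and Isotropic Concave Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cost functions made of an ℓ₁ data term and a concave potential of the Euclidean norm of the forward-difference gradient of a two-dimensional gray-scale image. Nikolova, Ng and Tam proved that each pixel of a local minimizer enters an exactly fitted data equation or a vanishing gradient, provided that the minimizer meets additional conditions. We remove these conditions. The pixelwise statement then fails. However, for the potentials $t^\alpha$ with $0<\alpha\le 1/4$, every square window of a fixed side $R$ contains such a pixel, at every local minimizer. For denoising, $R$ is an absolute constant. For a general observation matrix, it depends only on a norm of this matrix, the model parameters and the largest gradient. The exact equations therefore have rank proportional to the number $p$ of pixels. For potentials with finite slope and finite negative curvature at zero, the least possible rank on square images is only of order $\sqrt p$. In that case, if gradients are bounded, every window contains an exact fit or a gradient of size $O(R^{-2/3})$.

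**Keywords:** Image recovery, ℓ₁ data fitting, Isotropic regularization, Non-smooth and non-convex analysis, Properties of minimizers, Liouville theorems

## 1 Introduction

In image restoration, one estimates an $n\times m$ image $u\in\mathbb R^p$, $p=nm$, from data $v\in\mathbb R^q$ that are a perturbed version of $Au$. The matrix $A$ can be the identity, a blur, a sampling mask or an incomplete transform. We consider estimates that are local minimizers of

$$
\mathcal F(u)=\|Au-v\|_1+\beta\Phi(u),\qquad \Phi(u)=\sum_x\varphi(\|G_xu\|),\qquad \beta>0. \tag{1}
$$

Here $G_xu\in\mathbb R^2$ is the discrete gradient at pixel $x$, $\|\cdot\|$ is the Euclidean norm, and the potential $\varphi$ is increasing and strictly concave. The borderline choice $\varphi(t)=t$ gives the total variation.

Nonsmooth data terms cause some data to be fitted exactly [6], and concave potentials favor sharp edges [7]. Nikolova, Ng and Tam [8] combined the two. Their main result says that the fitted data equations and the vanishing regularization components form a linear system of rank $p$. Hence each pixel occurs in one of these equations [8, Theorems 1 and 2].

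For scalar operators $G_x$, this needs only mild assumptions. For the isotropic gradient, two further conditions are imposed [8, Lemma 5(a)–(b)]. Both refer to the unknown minimizer. The first forces each $G_x$ to have rank at most one on the kernel of the system under study. The difficulty is that $g\mapsto\varphi(\|g\|)$ is concave in the radial direction but strictly convex in the tangential one.

Later structural results include lower bounds on nonzero differences for anisotropic models [1] and on nonzero gradients for isotropic models [11, 12], the latter reference for impulse noise. Algorithms for isotropic power potentials are developed in [3, 5]. We know of no earlier bound, independent of the image size, on the distance from a pixel to an exact equation in the isotropic case.

This paper provides such a bound, without the two conditions of [8]. There are three contributions.

- Let $\varphi(t)=t^\alpha$ with $0<\alpha\le1/4$. At every local minimizer, every window of side $R$ contains a pixel involved in an exact data equation or a zero gradient, and the exact equations have rank at least $\lfloor\frac{n-1}{R+1}\rfloor\lfloor\frac{m-1}{R+1}\rfloor$. If $A$ is the identity, $R$ is an absolute constant. In general it depends on $\alpha$, $\|A\|_1/\beta$ and the largest gradient. For $(t+\varepsilon)^\alpha$ and $\ln(t+\varepsilon)$, the window statement holds with gradients at most $200\varepsilon$ in place of zero gradients (Theorem 1).
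- For all the potentials of [8], any $A$ and any $\beta$, the window statement holds with gradients $O(R^{-2/3})$, provided that all gradients are bounded by a fixed constant (Theorem 2).
- For the potentials of [8], exact zeros cannot be obtained. The rank is always at least $n+m-2$, and it can be of this order even at a global minimizer (Propositions 1 and 5).

The use of second-order conditions along the exact equations comes from [7, 8]. Testing stability with cut-off functions built from the solution is classical in geometric analysis, see e.g. [2]. So is the passage from a Liouville theorem to universal local bounds, see e.g. [9]. We also use Schoenberg's embedding theorem [10].

The positive results are proved in Section 2 and their limits are shown in Section 3. Section 4 lists what remains open. Three technical proofs are placed in the Appendix.

## 2 Properties of Minimizers in the Isotropic Case

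Let $\Omega=\{1,\dots,n\}\times\{1,\dots,m\}$, with $n,m\ge2$. We set

$$
G_xu=\nabla u(x)=(\partial_1u(x),\partial_2u(x)),\qquad \partial_iu(x)=u(x+e_i)-u(x),
$$

where a difference that leaves $\Omega$ is replaced by zero. We write $\|A\|_1$ for the largest absolute column sum of $A$, and $|x|$ for the maximum norm on $\mathbb Z^2$.

Assumption H1 below is always in force. The other two are used separately.

**H1** $\varphi$ is continuous on $[0,\infty)$ and $\mathcal C^2$ on $(0,\infty)$, where $\varphi'>0$ and $\varphi''<0$.

**H2** $\varphi'(0^+)$ is finite, and $\varphi''(0^+)$ exists and is finite and negative.

**H3** $\varphi'(t)=(t+\varepsilon)^{\alpha-1}$, where $0\le\alpha\le1/4$, $\varepsilon\ge0$ and $\alpha+\varepsilon>0$.

The potentials of [8] satisfy H2. Up to a factor that can be absorbed in $\beta$, H3 covers $t^\alpha$, $(t+\varepsilon)^\alpha$ and $\ln(t+\varepsilon)$.

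Given $\hat u$, let $A_0$ consist of the rows $a_i$ of $A$ with $a_i\hat u=v[i]$. Let $G_0$ consist of the blocks $G_x$ with $G_x\hat u=0$. The matrix of the exact equations is

$$
H_0=\begin{bmatrix}A_0\\G_0\end{bmatrix}.
$$

For a set $U$ of pixels, $A_0(U)$ is the submatrix of $A_0$ with columns in $U$.

The *cell* $x$ is the set of pixels $\{x,x+e_1,x+e_2\}$. Its *edges* are the two pairs $\{x,x+e_i\}$. A *window of side $R$* is an $R\times R$ square of pixels containing no border pixel of $\Omega$. Windows are *separated* if no cell meets two of them. The grid contains

$$
N_R=\Big\lfloor\frac{n-1}{R+1}\Big\rfloor\Big\lfloor\frac{m-1}{R+1}\Big\rfloor
$$

separated windows of side $R$.

For the image under consideration, put $t_x=\|\nabla\hat u(x)\|$. When $t_x>0$, put $\nu_x=\nabla\hat u(x)/t_x$, and let $\nu_x^\perp$ be its rotation by a right angle. If $\nabla w(x)=0$ whenever $t_x=0$, the second derivative of $\Phi$ at $\hat u$ along $w$ is

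$$
D^2\Phi(w)=\sum_{x:\,t_x>0}\Big(\varphi''(t_x)\langle\nu_x,\nabla w(x)\rangle^2+\frac{\varphi'(t_x)}{t_x}\langle\nu_x^\perp,\nabla w(x)\rangle^2\Big). \tag{2}
$$

### 2.1 Motivation

**Remark 1.** Let $A$ select the pixels outside a window $Q$, and let $v=A\hat u$. Suppose that $\Phi$ is $\mathcal C^2$ near $\hat u$ and that:

- $\partial\Phi/\partial u(z)=0$ for $z\in Q$;
- $\beta|\partial\Phi/\partial u(z)|<1$ for $z\notin Q$;
- (2) is positive definite on images supported in $Q$.

Then $\hat u$ is a strict local minimizer. Indeed, split a small $w$ into its parts $w'$ outside $Q$ and $w''$ inside $Q$. For some $c,C>0$,

$$
\mathcal F(\hat u+w)-\mathcal F(\hat u)\ge c\|w'\|+c\|w''\|^2-C\|w'\|\|w\|.
$$

**Example 1.** Let $A$ select all pixels but the central one of the image

$$
\begin{bmatrix}1&-1&0\\0&s&1\\1&0&2\end{bmatrix},
$$

displayed with $e_1$ pointing right and $e_2$ pointing up. The part of $\Phi$ that depends on $s$ is

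$$
\varphi\big(\sqrt{2+2s^2}\big)+\varphi\big(\sqrt{1+s^2}\big)+\varphi\big(\sqrt{4+s^2}\big).
$$

It has a nondegenerate minimum at $s=0$. By Remark 1, this gives a strict local minimizer for small $\beta$. The central pixel occurs in no exact equation.

Thus the pixelwise conclusion of [8] fails for every potential once the additional conditions are dropped. The question is how large a region without exact equations can be.

### 2.2 Preliminary results

A window $Q$ is called *unstable* if $t_x>0$ on all cells meeting $Q$ and $D^2\Phi(w)<0$ for some $w$ supported in $Q$.

**Lemma 1.** *Let $\hat u$ be a local minimizer of $\mathcal F$.*

*(i) If $t_x>0$ on the three cells containing a pixel $z$ of a window, then $\beta|\partial\Phi/\partial u(z)|\le\|A\|_1$. If also $A=\mathrm{Id}$ and $\hat u(z)\ne v(z)$, then $\beta|\partial\Phi/\partial u(z)|=1$.*

*(ii) If $Q_1,\dots,Q_k$ are separated unstable windows, then $\operatorname{rank}A_0(Q_1\cup\dots\cup Q_k)\ge k$.*

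*Proof.* Statement (i) follows by varying the single value $u(z)$.

For (ii), choose a negative direction in each window. By separation, (2) is negative definite on their $k$-dimensional span. Suppose that a nonzero $w$ in this span satisfies $A_0w=0$. Then the data term is affine along $w$ near $\hat u$, so $\mathcal F$ has a negative second derivative along $w$. This is impossible. Hence $A_0$ is injective on the span. □

**Proposition 1.** *Every local minimizer of $\mathcal F$ satisfies $\operatorname{rank}H_0\ge n+m-2$.*

*Proof.* On $\ker H_0$, the form (2) is nonnegative. Impose in addition $\langle\nu_x^\perp,\nabla w(x)\rangle=0$ whenever $t_x>0$. This is automatic on the last row and column, so it adds at most $(n-1)(m-1)$ conditions. Since $\varphi''<0$, (2) then forces $\nabla w=0$. Therefore $\dim\ker H_0\le(n-1)(m-1)+1$. □

### 2.3 Ruling out large stable windows

Throughout this subsection, $0\le\alpha\le1/4$ and

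$$
\gamma=\tfrac65,\qquad \lambda=1.745,\qquad \theta=2-\alpha-\gamma\in\big[\tfrac{11}{20},\tfrac45\big].
$$

Since $\lambda^5>16$, the number $c_0=\lambda2^{\gamma-2}-1$ is positive. We write $Q(y,r)=\{z:|z-y|\le r\}$.

A *network* consists of a nonempty set $S$ of cells of $\mathbb Z^2$, a real function $u$ on their union $V$, and weights $c_x$, such that

$$
t_x=\|\nabla u(x)\|>0,\qquad \tfrac12t_x^{\alpha-2}\le c_x\le t_x^{\alpha-2},\qquad x\in S.
$$

Again $\nu_x=\nabla u(x)/t_x$. The *force* $f:V\to\mathbb R$ is defined by

$$
\sum_{z\in V}f(z)w(z)=\sum_{x\in S}c_x\langle\nabla u(x),\nabla w(x)\rangle \tag{3}
$$

for all finitely supported $w$. The network is *stable in* $P\subset V$ if

$$
\sum_{x\in S}c_x\big(\|\nabla w(x)\|^2-\lambda\langle\nu_x,\nabla w(x)\rangle^2\big)\ge0 \tag{4}
$$

for all $w$ with finite support in $P$.

These notions are invariant under translations, under $u\mapsto\pm u+\text{const}$, and under the scaling

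$$
(u,c,f)\mapsto(su,\;s^{\alpha-2}c,\;s^{\alpha-1}f),\qquad s>0.
$$

Schoenberg's theorem [10] states that, for $0<\gamma<2$, there is a map $X$ from $\mathbb R^2$ into a real Hilbert space with

$$
\|X(y)-X(y')\|^2=\|y-y'\|^\gamma.
$$

Composing $u$ with $X$ will produce a perturbation that is mostly radial on every cell, whatever the size of $t_x$.

**Lemma 2.** *Let $\xi_1=X(s+a,0)-X(s,0)$ and $\xi_2=X(s+b,0)-X(s,0)$. Then*

$$
\|a\xi_1+b\xi_2\|^2\ge2^{\gamma-2}(a^2+b^2)(\|\xi_1\|^2+\|\xi_2\|^2).
$$

The proof is given in Appendix 5.1. The next lemma localizes this perturbation.

**Lemma 3.** *There are absolute constants $C_1,C_2\ge1$ with the following property. Let a network be stable in $P$. Let $D:V\to[0,\infty)$ have finite support in $P$ and oscillate by at most $t_x$ on each cell $x\in S$. Let $S_D$ be the set of cells of $S$ on which $D$ is not identically zero. Then*

$$
\sum_{x\in S_D}t_x^{-\theta}\le C_2\sum_{x\in S_D,\ D(x)\le C_1t_x}t_x^{-\theta}. \tag{5}
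$$

*Proof.* For a constant $\sigma\in(0,1)$ to be chosen, put

$$
w(z)=X(u(z),\sigma D(z))-X(u(z),0).
$$

This function vanishes where $D$ does. For a pair $\xi=(\xi_1,\xi_2)$ of vectors, define

$$
E_x(\xi)=\|\xi_1\|^2+\|\xi_2\|^2-\lambda\|\nu_{x,1}\xi_1+\nu_{x,2}\xi_2\|^2 .
$$

Applying (4) to each coordinate of $w$ and summing gives

$$
\sum_{x\in S_D}c_xE_x(\nabla w(x))\ge0. \tag{6}
$$

Fix $x$ and write $t=t_x$. Then $\nabla w(x)=\xi'-\xi$, where $\xi'$ and $\xi$ are the discrete gradients at $x$ of $X(u,\sigma D)$ and $X(u,0)$. Their entries have squared norms $O(t^\gamma)$. Hence $E_x(\nabla w(x))\le Ct^\gamma$ with $C$ absolute.

By Lemma 2,

$$
E_x(\xi)\le-c_0(|\partial_1u|^\gamma+|\partial_2u|^\gamma)\le-c_0t^\gamma.
$$

The Gram matrix of $\xi'$ is $t^\gamma$ times a continuous function of $(\nabla u/t,\sigma\nabla D/t)$. It equals the Gram matrix of $\xi$ when $\sigma\nabla D=0$. By uniform continuity, we can fix an absolute $\sigma$ such that $E_x(\xi')\le0$.

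It remains to bound the cross terms. Put $h=(0,\sigma D(x))$, $y=(\partial_iu,\sigma\partial_iD)$ and $y'=(\partial_ju,0)$. Polarization gives

$$
2\langle\xi_i',\xi_j\rangle=\|h+y\|^\gamma+\|h-y'\|^\gamma-\|h+y-y'\|^\gamma-\|h\|^\gamma .
$$

This is a mixed second difference of $\|\cdot\|^\gamma$, so it is $O(t^2\|h\|^{\gamma-2})$ when $\|h\|\ge6t$. Consequently, for a large absolute $C_1$,

$$
D(x)>C_1t\quad\Longrightarrow\quad E_x(\nabla w(x))\le-\tfrac12c_0t^\gamma .
$$

Since $\frac12t^{-\theta}\le c_xt^\gamma\le t^{-\theta}$, inequality (6) yields (5). □

We can now prove a Liouville theorem. No upper bound on the gradients is assumed.

**Proposition 2.** *No network with $\inf_St_x>0$ and $f\equiv0$ is stable in $V$.*

*Proof.* Suppose that such a network exists. We may assume that $0\in S$ and that $t_x\ge1$ on $S$.

A *chain* is a sequence of cells of $S$ in which consecutive cells share a pixel. Its *length* is the sum of their $t_x$. Every component of $S$ under chains is infinite. Otherwise, (3) with $w$ equal to $u$ on a finite component and zero elsewhere would give $\sum c_xt_x^2=0$.

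*Step 1: choice of radii.* Call $\sum t_x^{-\theta}$ the *mass* of a set of cells. Let $W(r)$ be the mass of $S\cap Q(0,r)$. Since $0<W(0)\le W(r)\le(2r+1)^2$, there are arbitrarily large integers $r$ with $W(5r)\le26W(r)$.

Fix such an $r$, and put $W=W(r)$ and $\ell=\lceil r/\log r\rceil$. Constants implied by $\lesssim$ are independent of $r$. By averaging, there are integers $\rho\in[2r,3r)$ and $s\in[4r,5r)$ such that:

- the cells with $\rho-\ell<|x|\le\rho+1$ have mass $\lesssim W\ell/r$;
- the cells with $|x|\in\{s,s+1\}$ have mass $\lesssim W/r$.

*Step 2: many cells have a short exit.* For $z\in V\cap Q(0,\rho)$, let $D(z)$ be the least length of a chain from a cell containing $z$ to a cell not contained in $Q(0,\rho)$. Put $D=0$ elsewhere.

Lemma 3 applies, and $S\cap Q(0,r)\subset S_D\subset Q(0,\rho+1)$. So the cells of $S_D$ with $D(x)\le C_1t_x$ have mass $\gtrsim W$.

Discard those with $|x|>\rho-\ell$, whose mass is $o(W)$. Discard also those with $t_x>r^4$, whose mass is $\lesssim r^{2-4\theta}=o(W)$. The remaining values of $t_x$ lie in $O(\log r)$ dyadic ranges. We obtain a number $\tau$ and a set $S'\subset Q(0,\rho-\ell)$ of $N\lesssim r^2$ cells such that

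$$
\tau\le t_x<2\tau\ \text{ and }\ D(x)\le2C_1\tau\ \text{ on }S',\qquad W\lesssim N\tau^{-\theta}\log r. \tag{7}
$$

Partition $\mathbb R$ into intervals of length $\tau$. Let $k$ be the number of these intervals that contain a value $u(x)$ with $x\in S'$. We bound $N/k$ in two incompatible ways.

*Step 3: distinct levels need distinct exits.* For $x\in S'$, a shortest exit chain from $x$ has length at most $2C_1\tau$. It has at least $\ell$ distinct cells, all indexed in $Q(0,\rho+1)$. By Jensen's inequality, its mass is at least $\ell^{1+\theta}(2C_1\tau)^{-\theta}$.

Along this chain, $u$ stays within $3C_1\tau$ of $u(x)$. We can therefore select $\gtrsim k$ cells of $S'$ whose exit chains are disjoint. Hence $k\ell^{1+\theta}\tau^{-\theta}\lesssim W$, and (7) gives

$$
N/k\gtrsim r^{1+\theta}(\log r)^{-2-\theta}. \tag{8}
$$

*Step 4: one level cannot carry too many cells.* Some interval of the partition contains $u(x)$ for at least $N/k$ cells of $S'$. Each of these cells has an edge on which $u$ changes by at least $\tau/\sqrt2$. The values at the ends of all these edges lie in one interval of length $5\tau$. So some level $h$ is strictly crossed by at least $N/(8k)$ of these edges.

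Apply (3) to the indicator of $\{u>h\}\cap Q(0,s)$. Edges inside $Q(0,s)$ contribute nonnegative terms, and each selected edge contributes $\gtrsim\tau^{\alpha-1}$. An edge leaving $Q(0,s)$ belongs to a cell with $|x|\in\{s,s+1\}$ and contributes at least $-t_x^{\alpha-1}$. Since $\theta\le1-\alpha$,

$$
\frac Nk\,\tau^{\alpha-1}\lesssim\sum_{x\in S,\ |x|\in\{s,s+1\}}t_x^{\alpha-1}
\le\Big(\sum_{x\in S,\ |x|\in\{s,s+1\}}t_x^{-\theta}\Big)^{\frac{1-\alpha}\theta}
\lesssim\Big(\frac Wr\Big)^{\frac{1-\alpha}\theta}.
$$

Using (7) and $N\lesssim r^2$, we obtain

$$
N/k\lesssim(r\log r)^{(1-\alpha)/\theta}. \tag{9}
$$

Finally, $(1-\alpha)/\theta=1+1/(5\theta)<1+\theta$, because $\theta^2>1/5$. Thus (8) and (9) contradict each other for large $r$. □

The gradients in a window have no a priori lower bound, so Proposition 2 does not apply directly. We deal with this by following small gradients through the window.

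Call a cell $y$ *$L$-regular* if:

- $S$ contains all cells meeting $Q(y,L)$;
- the network is stable in $Q(y,L)$;
- $|f|\le t_y^{\alpha-1}/L$ on $Q(y,L)$.

**Lemma 4.** *There is an absolute integer $K\ge1$ such that every $K$-regular cell $y$ admits a cell $y'$ with*

$$
|y'-y|\le K,\qquad |u(y')-u(y)|\le Kt_y,\qquad t_{y'}\le t_y/2 .
$$

**Lemma 5.** *There is an absolute integer $B\ge K$ with the following property. Let $y$ be $B$-regular. Let $h$ be the mean of the two values of $u$ on an edge of $y$ with the larger absolute difference. Then there are cells $x^+$ and $x^-$ with*

$$
|x^\pm-y|\le B,\qquad 4Kt_{x^\pm}\le\pm(u(x^\pm)-h)\le Bt_y .
$$

These lemmas are proved in Appendices 5.2 and 5.3. The first follows from Proposition 2 by compactness, and the second from the force balance (3). Together they generate a binary tree of cells, which cannot fit in the lattice.

**Proposition 3.** *There is an absolute integer $L$ such that no network has an $L$-regular cell.*

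*Proof.* Attach to each cell $y$ the interval

$$
I_y=[u(y)-3Bt_y,\ u(y)+3Bt_y].
$$

Fix $j$ with $2^j\ge3B$, and put $\ell=B+jK$. Fix $N$ with $2^N>(2N\ell+1)^2$, and put $L=\max\{N\ell+B,B^2\}$.

Suppose that $y_0$ is $L$-regular. Every cell $y$ with $|y-y_0|\le N\ell$ and $t_y\le Bt_{y_0}$ is then $B$-regular, hence $K$-regular. All cells used below satisfy these two bounds.

Given a cell $y$ with $t_y\le t_{y_0}$, take $h$ and $x^+$ from Lemma 5. Put $d=u(x^+)-h$, so that $0<d\le Bt_y$. Apply Lemma 4 $j$ times, starting from $x^+$. We reach a cell $y^+$ with $|y^+-y|\le\ell$ and

$$
|u(y^+)-u(x^+)|\le2Kt_{x^+}\le d/2,\qquad 3Bt_{y^+}\le t_{x^+}\le d/4 .
$$

It follows that $t_{y^+}\le t_y$. Since $|h-u(y)|\le t_y/2$, it also follows that

$$
I_{y^+}\subset[h+d/4,\ h+7d/4]\subset I_y\cap(h,\infty).
$$

Starting from $x^-$, we obtain in the same way a cell $y^-$ with $I_{y^-}\subset I_y\cap(-\infty,h)$.

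After $N$ generations starting from $y_0$, we have $2^N$ cells with pairwise disjoint intervals. These cells are distinct, and they are all indexed in $Q(y_0,N\ell)$. This contradicts the choice of $N$. □

**Proposition 4.** *There is an absolute constant $C_3$ with the following property. Let a network contain all cells meeting a square $Q$ of side $R$, and let it be stable in $Q$. Suppose that $|f|\le\Lambda$ on $Q$, and that every pixel of $Q$ lies in a cell with $t_x\le M$. Then*

$$
R<C_3\big(1+M\Lambda^{1/(1-\alpha)}\big).
$$

*Proof.* We may assume that $R$ exceeds a large absolute constant. Let $z_0$ be a central pixel of $Q$, and put $r=\lfloor R/4\rfloor$. Let $y$ minimize $t_x$ among the cells meeting $Q(z_0,r)$. Then $Q(y,L)\subset Q$.

Apply Lemma 3 with $D(z)=t_y\,(r+1-|z-z_0|)_+$. Each cell contains three pixels, so the left side of (5) is at least $r^2M^{-\theta}$.

For each integer $0\le i\le r+1$, there are $O(r)$ cells of $S_D$ with $D(x)=it_y$. Such a cell can appear on the right side of (5) only if $t_x\ge t_y\max\{1,i\}/C_1$. Hence that side is $O(r^{2-\theta}t_y^{-\theta})$. We conclude that $t_y\le C'M/r$ with $C'$ absolute.

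By Proposition 3, $y$ is not $L$-regular, so $\Lambda>t_y^{\alpha-1}/L$. Therefore $r\le C'M(L\Lambda)^{1/(1-\alpha)}$, which proves the claim. □

### 2.4 The local minimizers of $\mathcal F$: exact fitting in every window

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\varphi$ satisfy H3, and let $\hat u$ be a local minimizer of $\mathcal F$, for any $n,m,A,v,\beta$. Put $M=\max_xt_x$. Let $R$ be an integer such that*

$$
R\ge C\Big(1+M\big(\|A\|_1/\beta\big)^{1/(1-\alpha)}\Big),\qquad\text{or only } R\ge C\ \text{ if }A=\mathrm{Id}. \tag{10}
$$

*(i) If $Q_1,\dots,Q_k$ are separated windows of side $R$, and $t_x>200\varepsilon$ on all cells meeting them, then $\operatorname{rank}A_0(Q_1\cup\dots\cup Q_k)\ge k$.*

*(ii) Every window of side $R$ contains a pixel $z$ such that*

$$
\begin{cases}
a_i\hat u=v[i]\ \text{ and }\ a_i[z]\ne0 & \text{for some } i,\quad\text{or}\\
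\|G_x\hat u\|\le200\varepsilon & \text{for some cell } x \text{ containing } z.
\end{cases}
$$

*(iii) If $\varepsilon=0$, the gradient in (ii) is exactly zero, and $\operatorname{rank}H_0\ge N_R$.*

*Proof.* Take $C=8C_3$. Let $Q$ be one of the windows in (i). Give the cells meeting $Q$ the weights $c_x=\varphi'(t_x)/t_x$. Since $t_x>200\varepsilon$, these cells form a network with $u=\hat u$. Its force on $Q$ is $f(z)=\partial\Phi/\partial u(z)$.

For $w$ supported in $Q$, formula (2) becomes

$$
D^2\Phi(w)=\sum_xc_x\big(\|\nabla w(x)\|^2-\lambda_x\langle\nu_x,\nabla w(x)\rangle^2\big),
$$

where

$$
\lambda_x=1+\frac{(1-\alpha)t_x}{t_x+\varepsilon}\ge1+\frac34\cdot\frac{200}{201}>\lambda .
$$

Thus, if $Q$ is not unstable, the network is stable in $Q$.

By Lemma 1(i), $|f|\le\|A\|_1/\beta$ on $Q$. Under the first condition in (10), Proposition 4 shows that $Q$ is unstable. Statement (i) then follows from Lemma 1(ii).

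Now let $A=\mathrm{Id}$ and $R\ge C$. Suppose that $\hat u(z)\ne v(z)$ throughout $Q$. Then $|f|=1/\beta$ on $Q$ by Lemma 1(i). On the other hand, $|f(z)|\le4\max t_x^{\alpha-1}$, the maximum being over the three cells containing $z$. So each pixel of $Q$ lies in a cell with

$$
t_x\le M'=(4\beta)^{1/(1-\alpha)}.
$$

With $\Lambda=1/\beta$, we have $M'\Lambda^{1/(1-\alpha)}\le4^{4/3}<7$. Proposition 4 shows that $Q$ is unstable. By Lemma 1(ii), $Q$ contains a fitted pixel, a contradiction. Hence each $Q_i$ contains a fitted pixel, and (i) holds in this case too.

Statement (ii) is (i) with $k=1$.

For (iii), take $N_R$ separated windows. Let $U$ be the union of those that meet no cell with zero gradient, and let $k$ be their number. By (i), $\operatorname{rank}A_0(U)\ge k$, while $G_0$ vanishes on the columns in $U$.

Each remaining window contains a pixel whose column in $G_0$ is nonzero. By separation, these $N_R-k$ columns have disjoint supports. The resulting block triangular structure gives $\operatorname{rank}H_0\ge N_R$. □

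**Remark 2.** For $\varepsilon=0$ and $A=\mathrm{Id}$, the exact equations of every local minimizer have rank at least a fixed fraction of $p$, once $n$ and $m$ exceed an absolute constant. This holds for all data and all $\beta$.

Statement (i) is informative even when $A$ is dense, as in Fourier sampling. For $\varepsilon=0$, it shows that at least $N_R-q$ gradients vanish exactly. For minimizers with values in $[0,1]$, one can replace $M$ by $\sqrt2$ in (10).

The next theorem covers all the potentials of [8]. Its constants are explicit.

**Theorem 2.** *Let $\varphi$ satisfy H2, let $M_0>0$, and put*

$$
K_1=M_0+\frac{\varphi'(0^+)}{\inf_{(0,M_0]}|\varphi''|}.
$$

*Let $\hat u$ be a local minimizer of $\mathcal F$, for any $n,m,A,v,\beta$. Let $Q_1,\dots,Q_k$ be separated windows of side $R$. Suppose that $\delta\le t_x\le M\le M_0$ on all cells meeting them, where*

$$
\delta^3>32\pi^2K_1^2M/R^2. \tag{11}
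$$

*Then $\operatorname{rank}A_0(Q_1\cup\dots\cup Q_k)\ge k$.*

*In particular, if all gradients are at most $M_0$, every window of side $R$ contains a pixel involved in an exact data equation or in a gradient of norm at most $(32\pi^2K_1^2M_0)^{1/3}R^{-2/3}$.*

*Proof.* By Lemma 1(ii), it suffices to show that each of the windows is unstable. Suppose that one of them, $Q$, is not. All sums below run over the cells meeting $Q$. By (2),

$$
\sum|\langle\nu_x,\nabla w\rangle|^2\le(K_1-M_0)\sum t_x^{-1}|\langle\nu_x^\perp,\nabla w\rangle|^2
$$

for every $w$ supported in $Q$. Adding real and imaginary parts extends this to complex $w$.

Let $\eta\ge0$ be the first Dirichlet eigenfunction of the discrete Laplacian on $Q$. It satisfies $\sum\|\nabla\eta\|^2\le2\pi^2R^{-2}\sum\eta^2$. Take $w=\eta e^{\mathrm i\omega\hat u}$ with $\omega^2=1/(2K_1M)$. Taylor's formula gives

$$
\nabla w(x)=\mathrm i\omega\,\eta(x)e^{\mathrm i\omega\hat u(x)}t_x\nu_x+r_x,\qquad
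\|r_x\|\le\tfrac12\omega^2t_x^2\eta(x)+\|\nabla\eta(x)\|.
$$

The tangential component of $\nabla w(x)$ has modulus at most $\|r_x\|$. The radial one has modulus at least $\omega t_x\eta(x)-\|r_x\|$. Consequently,

$$
\omega^2\sum t_x^2\eta^2\le2K_1\sum\frac{\|r_x\|^2}{t_x}
\le K_1\omega^4\sum t_x^3\eta^2+4K_1\sum\frac{\|\nabla\eta\|^2}{t_x}.
$$

The first term on the right is at most half of the left side. Hence

$$
\delta^2\sum\eta^2\le16K_1^2M\delta^{-1}\sum\|\nabla\eta\|^2,
$$

which contradicts (11). □

## 3 Limits of Exact Fitting

Under H2, the small gradients in Theorem 2 cannot be replaced by zero gradients. This is already seen when a ramp is inpainted.

**Proposition 5.** *Let $\varphi$ satisfy H2, and let $0<\beta\le1/(4\varphi'(0^+))$. Let $n=m=R+2$, and let $A$ select the pixels outside the inner window $Q$ of side $R$. Put*

$$
\hat u(x)=\delta(x_1-x_2)/\sqrt2,\qquad v=A\hat u,\qquad \delta>0.
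$$

*If $4R\delta|\varphi''(\delta)|<\varphi'(\delta)$, then $\hat u$ is a strict local minimizer. No pixel of $Q$ occurs in an exact equation, and $\operatorname{rank}H_0=4R+4$. For each $R$, $\hat u$ is a global minimizer if $\delta$ is small enough.*

*Proof.* All gradients of $\hat u$ are nonzero, except at the last corner, where $G_x$ is the zero operator. This gives the statements about exact equations, and it shows that $\Phi$ is $\mathcal C^2$ near $\hat u$.

The gradient of $\hat u$ is constant on the cells meeting $Q$, so $\partial\Phi/\partial u(z)=0$ on $Q$. Moreover, $\Phi$ is Lipschitz in each pixel value with constant $(2+\sqrt2)\varphi'(0^+)<1/\beta$. By Remark 1, it remains to check (2).

Extend $w$, supported in $Q$, by zero to $\mathbb Z^2$. Put

$$
Pw(x)=\tfrac12\big(w(x+e_1)+w(x+e_2)\big).
$$

Let $w_N$ and $w_T$ be the radial and tangential components of $\nabla w$. In the norm of $\ell^2(\mathbb Z^2)$,

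$$
\|w_T\|^2=2\|w-Pw\|^2,\qquad \|w_N\|^2=2(\|w\|^2-\|Pw\|^2)\le4\|w\|\,\|w-Pw\|.
$$

The operator $P$ is a contraction, and $P^{2R}w$ and $w$ have disjoint supports. Hence

$$
\|w\|\le\|w-P^{2R}w\|\le2R\|w-Pw\|.
$$

It follows that $\|w_N\|^2\le4R\|w_T\|^2$, and that $w_T\ne0$ when $w\ne0$. The condition on $\delta$ therefore makes (2) positive definite.

We turn to global minimality. Resetting the border pixels to the data does not increase $\mathcal F$. Neither does a subsequent clipping of $u$ to the range of the data. So it suffices to consider $u=\delta U$, where $U$ has fixed border values and lies in a compact convex set independent of $\delta$.

As $\delta\to0$, the functions

$$
U\mapsto\frac{\Phi(\delta U)-p\varphi(0)}{\delta\varphi'(0^+)}
$$

converge to the total variation uniformly on this set, and in $\mathcal C^2$ near $\hat U=\hat u/\delta$. The total variation is convex. With the border fixed, it has a critical point at $\hat U$ with positive definite Hessian $\|w_T\|^2$. Thus $\hat U$ is its only minimizer on the set.

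For small $\delta$, the approximating functions are strictly convex on a fixed convex neighborhood of their common critical point $\hat U$. Outside this neighborhood they exceed their value at $\hat U$. Hence $\hat u$ is a global minimizer. □

**Remark 3.** Propositions 1 and 5 show that, under H2, the least possible rank of $H_0$ on square images is of order $\sqrt p$. Proposition 5 also shows that $200\varepsilon$ cannot be replaced by zero in Theorem 1 when $\varepsilon>0$.

The condition for local minimality in Proposition 5 holds with $\delta=c/R$, for a small constant $c$ depending on $\varphi$. When $M\le2\delta$, condition (11) holds as soon as $\delta>8\pi K_1/R$. So Theorem 2 has the optimal order $1/R$ on windows where the gradients are comparable.

## 4 Concluding Remarks

For isotropic regularization, the pixelwise exact fitting property cannot hold without extra conditions. For $t^\alpha$ with $0<\alpha\le1/4$, it holds up to a distance independent of the image size, and the exact equations keep a rank proportional to the number of pixels. Under H2, only an approximate version survives.

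Three questions are left open.

- We have not proved Theorem 1 for $1/4<\alpha<1$. We use the restriction to secure both $\lambda2^{\gamma-2}>1$ and the comparison of (8) with (9), and we have no reason to believe that $1/4$ is sharp.
- The constant $C$ in Theorem 1 comes from a compactness argument and is not explicit.
- Without comparability of the gradients, the best threshold in Theorem 2 lies between the orders $R^{-1}$ and $R^{-2/3}$.

## 5 Appendix

### 5.1 Proof of Lemma 2

We may assume that $(a,b)\ne0$. Since

$$
\|a\xi_1+b\xi_2\|^2+\|b\xi_1-a\xi_2\|^2=(a^2+b^2)(\|\xi_1\|^2+\|\xi_2\|^2),
$$

it suffices to bound

$$
T=\|b\xi_1-a\xi_2\|^2=b^2|a|^\gamma+a^2|b|^\gamma-ab\big(|a|^\gamma+|b|^\gamma-|a-b|^\gamma\big).
$$

Let $d,d'\ge0$ be the consecutive gaps between the points $0,a,b$ on the line. Whether $a$ and $b$ have the same sign or opposite signs, expansion gives

$$
T=dd'(d+d')\big(d^{\gamma-1}+d'^{\,\gamma-1}-(d+d')^{\gamma-1}\big).
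$$

By homogeneity, assume that $d+d'=2$. Then $dd'\le1$, and $d^{\gamma-1}+d'^{\,\gamma-1}\le2$ by concavity. Hence $T\le4-2^\gamma$.

Also $|a|+|b|\ge2$, so $a^2+b^2\ge2$ and $|a|^\gamma+|b|^\gamma\ge2$. Therefore

$$
T\le(1-2^{\gamma-2})(a^2+b^2)(|a|^\gamma+|b|^\gamma),
$$

which is the claim. □

### 5.2 Proof of Lemma 4

Suppose that the statement fails for every $K$. We obtain exponents $\alpha_K$ and networks $(u_K,c_K)$, each with a $K$-regular cell that admits no $y'$. Normalize this cell so that $y=0$, $u_K(0)=0$ and $t_{K,0}=1$.

Pass to a diagonal subsequence along which:

- $\alpha_K\to\alpha\in[0,1/4]$;
- $u_K(z)\to u(z)\in[-\infty,+\infty]$ for every $z\in\mathbb Z^2$;
- each ratio $c_{K,x}/t_{K,x}^{\alpha_K-2}$ converges in $[1/2,1]$.

Let $S$ be the set of cells whose three limiting values are finite, and let $V$ be their union. Then $0\in S$.

If $x\in S$, then $|x|\le K$ and $|u_K(x)|\le K$ for large $K$. Since $x$ cannot serve as $y'$, we have $t_{K,x}>1/2$. Thus the limit is a network with $t_x\ge1/2$ on $S$.

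A cell outside $S$ that meets $V$ has both a finite and an infinite limiting value. Hence $t_{K,x}\to\infty$, so that $c_{K,x}\to0$ and $c_{K,x}t_{K,x}\to0$. For a fixed $w$ with finite support in $V$, such cells therefore disappear from (3) and (4) in the limit.

Since $|f_K|\le1/K$ on $Q(0,K)$, the limit network has $f\equiv0$ and is stable in $V$. This contradicts Proposition 2. □

### 5.3 Proof of Lemma 5

By symmetry, it suffices to find $x^+$. Normalize so that $y=0$, $t_0=1$ and $h=0$. Suppose that there is no such cell, that is,

$$
|x|\le B,\quad 0<u(x)\le B\quad\Longrightarrow\quad t_x>\frac{u(x)}{4K}. \tag{12}
$$

Put $\mu=1/(160K)$. Fix an integer $N$ so large that

$$
e^{-\mu}-e^{-\mu N}\ge\tfrac12,\qquad (2N+1)^2e^{-\mu N}\le\tfrac1{64}.
$$

We will reach a contradiction for all sufficiently large $B\ge\max\{N,16K\}$.

Let $g(s)=\min\{s,\sqrt s\}$ for $s\ge0$, and $g(s)=0$ for $s<0$. We use (3) with

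$$
w=\eta\,g(u)\,\mathbf 1_{\{u\le B/2\}},\qquad \eta(z)=\big(e^{-\mu|z|}-e^{-\mu N}\big)_+ .
$$

Only cells with $|x|\le N$ contribute. Since $|f|\le1/B$, the left side of (3) is $O(B^{-1/2})$. Implied constants depend only on $K$ and $N$. Cells on which $u>B/2$ throughout contribute nothing to the right side.

*Cells with values on both sides of $B/2$.* If $u(x)\in[B/4,B]$, then (12) gives $t_x>B/(16K)$. Otherwise $t_x\ge B/4$. Since $c_xt_x\le t_x^{\alpha-1}$ and $\|\nabla w(x)\|\le2\sqrt B$, these cells contribute $O(B^{-1/4})$ in total.

*Cells on which $u\le B/2$.* Put $s=u(x)$. The product rule gives

$$
\langle\nabla u,\nabla w\rangle=P_x+g(s)\langle\nabla u,\nabla\eta\rangle,\qquad
P_x=\sum_{i=1}^2\eta(x+e_i)\,\partial_iu\;\partial_i(g\circ u)\ge0 .
$$

The last term in the first identity vanishes if $s\le0$.

If $s>0$, choose $i$ with $|\partial_iu|\ge t_x/\sqrt2$. By (12), $|\partial_iu|>s/(8K)$. Both $g$ and $s\mapsto g(s)/\sqrt s$ are nondecreasing, so $|\partial_i(g\circ u)|\ge g(s)/(24K)$. Consequently,

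$$
P_x\ge\frac{\eta(x+e_i)\,t_x\,g(s)}{40K}.
$$

We also have

$$
\|\nabla\eta(x)\|\le2\mu\big(\eta(x+e_i)+e^{-\mu N}\big),\qquad
c_xt_xg(s)\le(4K)^{1-\alpha}s^{\alpha-1}g(s)\le4K,
$$

where the second bound uses (12). It follows that each cell on which $u\le B/2$ satisfies

$$
c_x\langle\nabla u,\nabla w\rangle\ge\tfrac12c_xP_x-e^{-\mu N}.
$$

*The cell $0$.* It belongs to this last class. On its chosen edge, $u$ takes the values $\pm b$, with $1/(2\sqrt2)\le b\le1/2$. Hence $P_0\ge\frac12\cdot2b^2\ge1/8$. Moreover, $c_x\ge1/2$ at $x=0$, since $t_0=1$.

Summing over all cells, the right side of (3) is at least

$$
\tfrac1{32}-\tfrac1{64}-O(B^{-1/4}).
$$

The left side is $O(B^{-1/2})$. This is impossible once $B$ exceeds an absolute constant. □
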